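# Transfer Between Tasks in Multi-Head Softmax Attention: Thresholds, a Logarithmic Law, and Optimal Line Packings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax attention layer trained on multi-task linear regression can learn to give each task its own head (Chen, Sheen, Wang and Yang, 2024). The tasks in that analysis are unrelated. We ask whether the layer can use the examples of one task to predict a related one, and how many heads this takes. We consider $I$ tasks with correlation matrix $R$ in the proportional limit. The attention scores do not read the labels, and the weights may be arbitrarily large.

With $2\le H\le I+1$ heads, the optimal loss does not depend on $R$: identical tasks are no easier than independent ones. Transfer begins at exactly $I+2$ heads, and for generic $R$ it is complete at exactly $I^2+1$. For symmetric weights, the class in which task allocation was proved, the gain is only logarithmic in $H/I$, and we find its sharp constant. This separates symmetric from unconstrained attention exponentially.

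We also determine optimal symmetric layers for identical tasks. Their heads must point along an equiangular tight frame whenever one exists, along the roots of $E_8$ for 8 tasks and 120 heads, and along the minimal vectors of the Leech lattice for 24 tasks and 98280 heads.

## 1 Introduction

Transformers can solve regression problems that are presented in their prompt (Garg et al., 2022). Chen, Sheen, Wang and Yang (2024), hereafter CSWY, used a multi-task version of this in-context learning (ICL) problem to explain what multiple heads are for. Each example has $I$ blocks of features and $I$ labels. Label $i$ is linear in block $i$, with a coefficient vector $g_i$ drawn afresh for each prompt. CSWY proved that gradient flow from a symmetric initialization performs *task allocation*: each task receives a head that ignores all other tasks.

The usual statistical reason to treat tasks jointly is that they are related, so that each can borrow data from the others. In the analysis of CSWY the $g_i$ are uncorrelated, and there is nothing to borrow. We allow them to be correlated and ask:

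**(a)** How many heads does a layer need to benefit from the relation between tasks?

**(b)** Does the symmetry of the weights, which produces task allocation, limit this benefit?

**(c)** What replaces task allocation when the tasks are related?

We measure a layer by its *effective number of heads* $\Gamma$. It is defined by writing the loss as $\lambda/(1+\gamma\Gamma)$, where $\lambda$ is the loss of the zero predictor and $\gamma$ is proportional to the context length. Doubling $\Gamma$ is thus worth as much as doubling the context. Task allocation has $\Gamma=I/e$.

**Main Contributions.**

1. We find the exact numbers of heads at which transfer begins and is complete (Theorem 3.1). For identical tasks and $H\ge2$, the optimum is $\Gamma=\min\{H-1,I^2\}$.
2. For symmetric weights and $H\ge I$, we prove $\Gamma\le I\max\{1,\log(H/I)\}$ for every task correlation. We give a matching construction for identical tasks (Theorem 4.2).
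3. We identify globally optimal symmetric layers with optimal packings of lines in $\mathbb R^I$ (Theorem 5.1). For the simplex, the icosahedron, $E_8$ and the Leech lattice, gradient flow from an aligned initialization reaches these optima (Theorem 5.2).

### 1.1 Our Approach: Heads as Repelling Lines

Suppose that all tasks have the same coefficient vector. For a unit vector $u\in\mathbb R^I$, combine the feature blocks with weights $u$, and combine the labels in the same way. The result is another sample of the same regression problem. Every line in $\mathbb R^I$ is therefore a virtual task to which a head can be allocated.

Two such heads make correlated errors. If both have attention budget $b$, the squared Frobenius norm of the score matrix, their covariance is proportional to
$$(u\cdot u')^2\exp\big(b\,(u\cdot u')^2\big).$$
Minimizing the loss over such heads is a problem about mutually repelling lines.

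**Theorem 1.1 (Optimal heads, informal).** *For identical tasks, and for the values of $(I,H)$ in Theorem 5.1, every optimal symmetric layer is of this form. Its heads have equal budgets, and their lines minimize the repulsion energy.*

The difficulty is that a general head is a pair of large matrices with arbitrary ranks and norms. We first reduce the softmax model to a finite-dimensional problem. We then extend the interpolation method of energy minimization from lines to pairs of positive semidefinite matrices.

**Organization of the paper.** Section 2 gives the setting. Sections 3, 4 and 5 answer questions (a), (b) and (c). All proofs are in the appendices.

### 1.2 Related Work

For a single task, one linear attention head optimally performs a gradient step (Mahankali et al., 2023; Zhang et al., 2024). CSWY derived the exponential variance formula for softmax heads, which Lemma 2.3 extends. For independent tasks they proved $\Gamma\le H-1$, assuming decomposable, equiangular and bounded weights.

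Cui et al. (2024) and He et al. (2025) showed the advantage of heads with opposite signs. He et al. showed that such a pair approximates a gradient step, and our constructions in Section 3 use this cancellation. They also observed superposition of tasks within heads in multi-task experiments. Hsu and Xu (2026) bound head counts for discrete multi-task problems, and Sagitova et al. (2026) study head specialization in a retrieval model. We know of no earlier determination of the optimal loss for correlated tasks.

Our interpolation argument follows Yudin (1992) and Cohn and Kumar (2007). The optimality of our line configurations among equally weighted lines with a common budget follows from the universal optimality theorem of Cohn and Kumar. Bilyk et al. (2022) treat energies of measures, and our moment bounds are matrix versions of those of Welch (1974) and Sidelnikov (1974). The new point is that rank one, equal weights and equal budgets are conclusions. Related geometry arises for the *tokens* of a transformer (Geshkovski et al., 2023) and for class means in neural collapse (Papyan et al., 2020).

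## 2 Preliminaries

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\circ$ is the entrywise product. We write $\mathrm{Id}$ for an identity matrix, $\mathbf J$ for the all-ones matrix, and $E_{ij}$ for the matrix units.

### 2.1 In-Context Regression with Related Tasks

Let $I\ge2$ and $d=I\bar d$. A vector $x\in\mathbb R^d$ consists of blocks $x^{(1)},\dots,x^{(I)}\in\mathbb R^{\bar d}$.

**Assumption 2.1 (Related tasks).** The covariates $x_1,\dots,x_L$ and the query $q$ are independent $\mathcal N(0,\mathrm{Id})$ vectors. Independently, $g_1,\dots,g_I\in\mathbb R^{\bar d}$ are centered and jointly Gaussian, with
$$\mathbb E[g_ig_j^\top]=\lambda R_{ij}\,\mathrm{Id}$$
for some $\lambda>0$ and a correlation matrix $R$. Define $G$ by $(G^\top x)_i=d^{-1/2}g_i\cdot x^{(i)}$. The labels are $y_l=G^\top x_l+\varepsilon_l$, with independent $\varepsilon_l\sim\mathcal N(0,\sigma^2\mathrm{Id})$. The target is $y_q=G^\top q$.

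The case $R=\mathrm{Id}$ is the homogeneous model of CSWY, written in the coordinates of their two fixed rotations. The case $R=\mathbf J$ has identical tasks.

Put $\phi=1+I\sigma^2/\lambda$. We fix $I,H,R,\lambda,\sigma$ and let $d,L\to\infty$ with
$$\frac{L}{\phi d}\to\gamma\in(0,\infty),\qquad\text{and we set}\quad\kappa=\frac1{\gamma I}.$$
Asymptotics in $I$ or $H$ are always taken after this limit.

### 2.2 The Attention Layer

Let $X=[x_1,\dots,x_L]$ and $Y=[y_1,\dots,y_L]$. Head $h$ has key, query, value and output matrices $K^{(h)},Q^{(h)},V^{(h)},O^{(h)}$, with embedding dimension $d_e\ge d$. Subscripts $X$ and $Y$ denote the columns that act on covariates and on labels.

As in the optimality results of CSWY, we assume that the label block $W_Y^{(h)}=K_Y^{(h)\top}Q_X^{(h)}/\sqrt{d_e}$ of the scores vanishes. The prediction and the loss are then
$$\hat y_q=\sum_{h=1}^H\Big(U_X^{(h)}X+\sqrt{\bar d}\,U_hY\Big)\operatorname{softmax}(X^\top W_hq),\qquad \mathcal L=\mathbb E\|\hat y_q-y_q\|^2 .$$
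Here $W_h=K_X^{(h)\top}Q_X^{(h)}/\sqrt{d_e}$, $\ \sqrt{\bar d}\,U_h=O^{(h)}V_Y^{(h)}$ and $U_X^{(h)}=O^{(h)}V_X^{(h)}$.

A model is *symmetric* if $W_h\succeq0$ and $U_h\succeq0$ for all $h$. These are the matrices obtained with $K_X^{(h)}=Q_X^{(h)}$ and $V_Y^{(h)}=O^{(h)\top}$. The gradient flow of CSWY starts in this class and stays in it.

**Definition 2.2 (Effective number of heads).** Let $\mathcal L^\star=\liminf_{L\to\infty}\inf\mathcal L$, where the infimum is over all the weights above. Let $\mathcal L_+^\star$ be the same quantity for symmetric models. Define $\Gamma$ and $\Gamma_+$ by
$$\mathcal L^\star=\frac{\lambda}{1+\gamma\,\Gamma(H,R)},\qquad \mathcal L^\star_+=\frac{\lambda}{1+\gamma\,\Gamma_+(H,R)}.$$

Our constructions also bound the limit superior, so every exact value below is a true limit. They all use weights of the following form.

**Lemma 2.3 (Limiting loss).** *Fix $U_h,\Omega_h\in\mathbb R^{I\times I}$, and take $U_X^{(h)}=0$ and $W_h=\bar d^{-1/2}\,\Omega_h^\top\otimes\mathrm{Id}$. Put $c_{ijk}=\mathbf 1\{i=j=k\}-\sum_h(U_h)_{ij}(\Omega_h)_{kj}$. Then*
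$$\frac I\lambda\,\mathcal L\ \longrightarrow\ \sum_{i,k}\sum_{j,j'}R_{jj'}\,c_{ijk}\,c_{ij'k}\ +\ \kappa\sum_{h,h'}\langle U_h,U_{h'}\rangle\, e^{\langle\Omega_h,\Omega_{h'}\rangle}.\tag{1}$$
*The convergence holds in $C^1$ on bounded sets of $(U_h,\Omega_h)_h$. For $R=\mathbf J$, the first term equals $\|\mathrm{Id}-\sum_hU_h\Omega_h^\top\|^2$.*

## 3 Thresholds for Transfer: From Tasks to Pairs of Tasks

Let $M=R(R+\kappa\,\mathrm{Id})^{-1}$. This is the classical shrinkage matrix for combining noisy estimates of correlated vectors (Efron and Morris, 1972). Let $\Delta_H$ be the sum of the numbers $M_{ij}^2$ after the $H-1$ largest have been removed.

**Theorem 3.1 (Unconstrained weights).** *Let $H\ge2$.*

1. *(No transfer) If $H\le I+1$, then $\Gamma(H,R)=H-1$ for every $R$.*
2. *(Onset) If $H\ge I+2$, then $\Gamma(H,\mathrm{Id})=I$, and $\Gamma(H,R)>I$ for every $R\ne\mathrm{Id}$.*
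3. *(Completion) For every $R$,*
$$\kappa\,\Delta_H\ \le\ \frac I\lambda\mathcal L^\star-\kappa\operatorname{tr}M\ \le\ (\kappa+\|R\|_{\rm op})\,\Delta_H .$$
*In particular, $\mathcal L^\star$ equals its minimum over all head counts if and only if $H$ exceeds the number of nonzero entries of $M$.*
4. *(Identical tasks) $\Gamma(H,\mathbf J)=\min\{H-1,I^2\}$.*

**A Head Serves a Pair of Tasks.** Applying the examples of task $j$ to the query of task $i$ costs one head, and one further head is spent on centering. No pair $(i,j)$ is more useful than a diagonal pair $(i,i)$. This is why the first $I+1$ heads gain nothing from correlation.

The off-diagonal support of $M$ is that of the precision matrix $(R+\kappa\,\mathrm{Id})^{-1}$. Complete transfer therefore takes $I+1$ heads, plus two for each edge of the corresponding Gaussian graphical model. For generic $R$ the total is $I^2+1$.

## 4 Symmetric Weights: A Logarithmic Law

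The training process that produces task allocation does not notice related tasks at all.

**Proposition 4.1.** *From an initialization that is decomposable in the sense of CSWY (§3.1), the gradient flow trajectory and its loss do not depend on $R$.*

Other symmetric models do transfer, but slowly. For $n\ge1$ define
$$\Lambda(n)=\max_{b>0}\frac{nb}{e^b+n-1}.$$
Then $\Lambda(1)=1/e$, $\ \Lambda(n)\le\max\{1,\log n\}$, and $\Lambda(n)\sim\log n$ as $n\to\infty$.

**Theorem 4.2 (Symmetric weights).**

1. *(Onset) $\Gamma_+(I,R)=I/e$ for every $R$. If $H\ge I+1$, then $\Gamma_+(H,\mathrm{Id})=I/e$, and $\Gamma_+(H,R)>I/e$ for every $R\neq\mathrm{Id}$.*
2. *(Logarithmic law) $\Gamma_+(H,R)\le I\,\Lambda(H/I)$ for all $R$ and all $H\ge I$.*
3. *(Sharpness) For integers $n\ge1$, we have $\Gamma_+(nI,\mathbf J)\asymp I\min\{1+\log n,\,I\}$, with absolute constants. If $I\to\infty$ and $\log n=o(I)$, then*
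$$\Gamma_+(nI,\mathbf J)=(1+o(1))\,I\,\Lambda(n).$$
4. *(Unlimited heads) Let $v$ be uniform on the unit sphere of $\mathbb R^I$. Then*
$$\sup_H\Gamma_+(H,\mathbf J)=\max_{b>0}\frac{b}{\mathbb E[v_1^2e^{bv_1^2}]}.$$
*As $I\to\infty$, this is $(c_\star+o(1))I^2$, where $c_\star=\frac15\big(\frac35\big)^{3/2}\approx0.093$.*

**An Exponential Separation.** Fix $0<c<c_\star$ and take identical tasks. Reaching $cI^2$ effective heads takes $\lceil cI^2\rceil+1$ unconstrained heads, but $e^{\Theta(I)}$ symmetric heads.

**Where the Logarithm Comes From.** The constant term of the exponential in (1) contributes variance $\|\sum_hU_h\|^2$, which positive semidefinite outputs cannot cancel. A symmetric layer can reduce this term only by using smaller outputs and a larger budget $b$. The variance of each head then grows like $e^b$ and must be averaged over $H/I$ heads per task. The balance is at $b\approx\log(H/I)$.

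## 5 Optimal Heads: Equiangular Frames, $E_8$ and the Leech Lattice

In this section $R=\mathbf J$. Unit vectors $u_1,\dots,u_H\in\mathbb R^I$ form a *tight frame* if $\sum_hu_hu_h^\top=(H/I)\,\mathrm{Id}$. The associated *frame model*, with parameters $\mu,w>0$, has $U_X^{(h)}=0$ and
$$U_h=\frac{\mu I}{H}\,u_hu_h^\top,\qquad W_h=\frac{w}{\sqrt{\bar d}}\,u_hu_h^\top\otimes\mathrm{Id}.$$
Task allocation is the frame model of the standard basis. By Lemma 2.3, the loss of a frame model tends to
$$\ell(\mu,w)=\lambda\Big[(1-\mu w)^2+\frac{\mu^2\mathcal E(w^2)}{\gamma}\Big],\qquad \mathcal E(b)=\frac1{H^2}\sum_{h,h'}(u_h\cdot u_{h'})^2e^{b(u_h\cdot u_{h'})^2}.\tag{2}$$

The function $\mathcal E(b)/b$ is strictly convex and diverges at $0$ and $\infty$. Let $b^\star$ be its minimizer. Using the coordinates $(\mu w,w^2)$, we see that $\ell$ has a unique critical point $(\mu^\star,w^\star)$ in $(0,\infty)^2$. This point is its minimum, has $w^\star=\sqrt{b^\star}$, and gives $b^\star/\mathcal E(b^\star)$ effective heads.

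For $H>I$, unit vectors form an *equiangular tight frame* (ETF) if
$$(u_h\cdot u_{h'})^2=\alpha:=\frac{H-I}{I(H-1)}\qquad\text{for all }h\ne h'.$$
Such vectors are automatically a tight frame. The regular simplex, with $H=I+1$, is an example for every $I$. The *$E_8$ frame* and the *Leech frame* consist of one unit vector on each line spanned by a minimal vector of the lattice.

**Theorem 5.1 (Optimal heads).**

1. *(Equiangular frames) For all $H>I$,*
$$\Gamma_+(H,\mathbf J)\le\max_{b>0}\frac{Hb}{e^b+(H/I-1)e^{\alpha b}},$$
*with equality if and only if $\mathbb R^I$ contains an ETF of $H$ vectors.*
2. *(Exceptional frames) For $(I,H)=(8,120)$ and $(24,98280)$, the value of $\Gamma_+(H,\mathbf J)$ is, respectively,*
$$\max_{b>0}\frac{120\,b}{e^b+14e^{b/4}}\qquad\text{and}\qquad\max_{b>0}\frac{98280\,b}{e^b+1150e^{b/4}+2944e^{b/16}}.$$
3. *(Rigidity) Consider part 2 or the equality case of part 1. Let a sequence of symmetric models have loss tending to $\mathcal L_+^\star$. Along a subsequence, all $U_h$ and $W_h$ are within $o(1)$ in Frobenius norm of a frame model with parameters $(\mu^\star,w^\star)$. The frame is an ETF in part 1, and an orthogonal image of the $E_8$ or Leech frame in part 2.*

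The table evaluates these formulas numerically.

| $I$ | $H$ | Optimal lines | Budget $b^\star$ | Task allocation $I/e$ | Symmetric $\Gamma_+$ | Unconstrained $\Gamma$ |
|---|---|---|---|---|---|---|
| 3 | 6 | icosahedron | 1.27 | 1.10 | 1.57 | 5 |
| 7 | 28 | ETF | 1.60 | 2.58 | 5.25 | 27 |
| 8 | 120 | $E_8$ | 2.20 | 2.94 | 7.93 | 64 |
| 24 | 98280 | Leech | 5.47 | 8.83 | 60.4 | 576 |

**Equiangularity as a Conclusion.** CSWY assumed equiangular heads in order to prove their lower bound. Here equiangularity is forced whenever an ETF exists. Conversely, knowing $\Gamma_+(H,\mathbf J)$ for all $I$ and $H$ would decide which real ETFs exist, which is a long-standing problem (Fickus and Mixon, 2015).

The most symmetric of these optima are also reached by training, with no constraint imposed on the weights.

**Theorem 5.2 (Gradient flow).** *Take the simplex, icosahedral, $E_8$ or Leech frame. Fix $\mu_0,w_0>0$ with $\ell(\mu_0,w_0)<\lambda$, which holds whenever $\mu_0$ is small enough given $w_0$. Initialize*
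$$K_X^{(h)}=Q_X^{(h)}=a\,\iota\,(u_hu_h^\top\otimes\mathrm{Id}),\qquad V_Y^{(h)}=O^{(h)\top}=a'\,\iota'\,u_hu_h^\top,\tag{3}$$
*with all other blocks zero. Here $\iota,\iota'$ are isometric embeddings into $\mathbb R^{d_e}$, and $a,a'>0$ are chosen to give the frame model $(\mu_0,w_0)$. Then gradient flow on all the parameters remains a frame model $(\mu(t),w(t))$, and*
$$\lim_{L\to\infty}\ \limsup_{t\to\infty}\ \big(|\mu(t)-\mu^\star|+|w(t)-w^\star|\big)=0.$$

## 6 Conclusion and Future Work

Among symmetric models, task allocation is optimal when the tasks are independent or when there is exactly one head per task. With related tasks and more heads, it is suboptimal. An unconstrained layer then spends heads on pairs of tasks. For identical tasks, a symmetric layer spreads them over a packing of lines and gains only logarithmically.

Our results leave open what changes when the scores read the labels, and when $H$ grows with $d$. Theorem 5.2, like the convergence theorem of CSWY, starts from weights aligned with the final heads. We do not know whether tied weights find these packings from a random initialization.

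---

**Roadmap of the Appendices.** Appendix A estimates the attention probabilities, and Appendix B decomposes the loss. Appendices C and D treat unconstrained and symmetric weights. Appendix E treats gradient flow.

## A Estimates for the Attention Probability

In this appendix, the columns of $X$ are standard Gaussian vectors in a space of fixed dimension. This suffices because $H$ heads see only the projection of $X$ onto the span of their score vectors. For $p=\operatorname{softmax}(X^\top\theta)$, put
$$F_\theta=Lp_1,\qquad \nu_\theta=\mathbb E[Xp]=\mathbb E[x_1F_\theta],\qquad\psi_\theta(x)=e^{\theta\cdot x-\|\theta\|^2/2}.$$
Then $\mathbb EF_\theta=1$ and $\mathbb E[\psi_\theta\psi_{\theta'}]=e^{\theta\cdot\theta'}$.

**Lemma A.1 (Moderate scores).** *Every $\theta$-derivative, of any fixed order including zero, of $F_\theta-\psi_\theta(x_1)$ and of $Xp-\theta$ has $L^2$ norm at most $Ce^{C\|\theta\|^2}L^{-1/2}$. The constant depends only on the order and the dimension.*

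*Proof.* Let $\bar\psi=L^{-1}\sum_l\psi_\theta(x_l)$. The two quantities are $\psi_\theta(x_1)(1-\bar\psi)/\bar\psi$ and $\nabla\bar\psi/\bar\psi$. Each derivative is a finite sum of products. The factors are a negative power of $\bar\psi$, possibly a derivative of $\psi_\theta(x_1)$, and at least one derivative of $\bar\psi-1$, where order zero is allowed.

The first two kinds of factor have every moment bounded by $Ce^{C\|\theta\|^2}$. For the negative powers, this follows from Jensen's inequality $\mathbb E\bar\psi^{-k}\le\mathbb E\psi_\theta^{-k}$. Each factor of the third kind is an average of $L$ independent centered variables. By the Marcinkiewicz–Zygmund inequality, its $L^k$ norms are at most $Ce^{C\|\theta\|^2}L^{-1/2}$. Hölder's inequality finishes the proof. ∎

**Lemma A.2 (Large scores).** *We have $\|\nu_\theta\|\le\|\theta\|$ and $\mathbb EF_\theta^2\ge e^{\|\nu_\theta\|^2/2}$. For each $r$ and all sufficiently large $L$, the condition $\|\theta\|\ge r$ implies $\|\nu_\theta\|\ge r-1$.*

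*Proof.* Stein's lemma gives $\nu_\theta=(1-\mathbb E\|p\|^2)\,\theta$. Jensen's inequality for the probability density $F_\theta$, followed by Cauchy–Schwarz, gives
$$e^{\|\nu_\theta\|^2/2}\le\mathbb E\big[F_\theta e^{\nu_\theta\cdot x_1/2}\big]\le(\mathbb EF_\theta^2)^{1/2}e^{\|\nu_\theta\|^2/4}.$$
Finally, $\|\nu_\theta\|=\mathbb E\sum_lp_lz_l$, where $z_l=x_l\cdot\theta/\|\theta\|$. Its derivative in $\|\theta\|$ is an expected variance, so it is nondecreasing. At $\|\theta\|=r$ it tends to $r$ by Lemma A.1. ∎

**Lemma A.3 (One head is lost).** *Let $H\ge2$, and let $\Pi$ be the projection in $L^2$ onto $\mathcal F=\operatorname{span}(F_{\theta_1},\dots,F_{\theta_H})$. Put $\tau=\sum_a\|\Pi x_{1,a}\|_{L^2}^2$, where the sum is over the coordinates of $x_1$. Then $\tau\le H-1+o(1)$, uniformly in $\theta_1,\dots,\theta_H$.*

*Proof.* We may work in $\mathbb R^H$. Suppose that $\tau\ge H-1+\epsilon$ along a sequence $L\to\infty$.

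*The scores are bounded.* The number $\tau$ is the sum of the squared singular values of the contraction $f\mapsto\mathbb E[x_1f]$ on $\mathcal F$. There are at most $H$ of these, so each is at least $\epsilon$. Hence $\|\nu_{\theta_h}\|^2\ge\epsilon\,\mathbb EF_{\theta_h}^2$ for every $h$. By Lemma A.2, the $\theta_h$ stay in a fixed ball.

*Passing to exponentials.* Heads may nearly cancel, so we need a relative error bound. Let $\eta(\theta)=F_\theta-\psi_\theta(x_1)$. Kergin's interpolation formula (Micchelli and Milman, 1980) says that $\eta$ agrees at $\theta_1,\dots,\theta_H$ with the polynomial
$$\sum_{j=0}^{H-1}\int D^j\eta(s_0\theta_1+\dots+s_j\theta_{j+1})\,[\theta-\theta_1,\dots,\theta-\theta_j]\,ds ,$$
where the $j$-th integral is over the standard $j$-simplex, of volume $1/j!$. By Lemma A.1, the coefficients of this polynomial are $O(L^{-1/2})$ in $L^2$. Therefore, for all real $a_h$,
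$$\Big\|\sum_ha_h\eta(\theta_h)\Big\|_{L^2}\le \frac{C}{\sqrt L}\max_{j<H}\Big\|\sum_ha_h\theta_h^{\otimes j}\Big\|\le\frac{C'}{\sqrt L}\Big\|\sum_ha_h\psi_{\theta_h}\Big\|_{L^2}.$$
The last step uses $\|\sum_ha_h\psi_{\theta_h}\|_{L^2}^2=\sum_j\|\sum_ha_h\theta_h^{\otimes j}\|^2/j!$. Thus $\Pi$ is within $o(1)$ in operator norm of the projection onto $\operatorname{span}(\psi_{\theta_h}(x_1))$.

*The bound for exponentials.* Write the affine hull of the $\theta_h$ as $c+A$, where $A$ is a subspace, $c\perp A$ and $\dim A\le H-1$. Every $\psi_{\theta_h}$ lies in the space of functions $\psi_c(x)f(x_A)$, where $x_A$ is the projection of $x$ onto $A$. The projection of $v\cdot x$ onto this space is $e^{-\|c\|^2}\psi_c(x)(v\cdot c+v\cdot x_A)$. Its squared norm is $e^{-\|c\|^2}\big((v\cdot c)^2+\|v_A\|^2\big)$. Summing over an orthonormal basis of vectors $v$ gives
$$\tau\le(H-1+\|c\|^2)e^{-\|c\|^2}+o(1)\le H-1+o(1),$$
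a contradiction. ∎

## B Decomposition of the Loss

The terms containing $U_X^{(h)}$ depend only on $(X,q)$. The rest of the prediction error has mean zero given $(X,q)$. Setting $U_X^{(h)}=0$ therefore cannot increase the loss, and we do so.

Write $\theta_h=W_hq$, and let $p^h,F_h,\nu_h$ be the corresponding quantities from Appendix A, given $q$. Let $P$ be a projection, depending only on $q$, whose range contains every $\theta_h$. Then each $p^h$ is a function of $(q,PX)$.

Given $(G,q,PX)$, the columns of $Y-G^\top PX$ are independent and centered. Their covariance, averaged over $G$, is
$$\Sigma_q=\frac{\lambda\phi}I\mathrm{Id}-\mathbb E_G[G^\top PG].$$
The subtracted matrix is positive semidefinite with trace $\lambda\operatorname{rank}(P)/d$, because $\mathbb E[GG^\top]=(\lambda/d)\,\mathrm{Id}$. Putting $f=\sum_hF_hU_h$, we obtain the exact identity
$$\mathcal L=\mathbb E\Big\|G^\top q-\sqrt{\bar d}\sum_hU_hG^\top PXp^h\Big\|^2+\frac{\bar d}{L}\,\mathbb E\big\|f\,\Sigma_q^{1/2}\big\|^2.\tag{4}$$

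Below, $\hat Q$ is the $I\times I$ matrix with entries $q^{(i)}\cdot q^{(k)}/\bar d$. It tends to $\mathrm{Id}$ in every moment.

*Proof of Lemma 2.3.* Let $P$ project onto $\mathbb R^I\otimes\operatorname{span}(q^{(1)},\dots,q^{(I)})$. This projection does not depend on the weights and has rank at most $I^2$. The vectors $\theta_h$ and their derivatives in $\Omega_h$ are $O(\|q\|/\sqrt{\bar d})$. Also, $\mathbb Ee^{C\|q\|^2/\bar d}=O(1)$ for each fixed $C$ as $\bar d\to\infty$.

By Lemma A.1, we may therefore replace $PXp^h$ by $\theta_h$, $F_h$ by $\psi_{\theta_h}(x_1)$, and $\Sigma_q$ by $(\lambda\phi/I)\,\mathrm{Id}$ in (4). The error is $o(1)$ in $C^1$.

Coordinate $i$ of the vector in the first term becomes $d^{-1/2}\sum_{j,k}c_{ijk}\,g_j\cdot q^{(k)}$. Its second moment gives the first term of (1). The second term becomes
$$\frac\lambda I\cdot\frac{\phi\bar d}L\sum_{h,h'}\langle U_h,U_{h'}\rangle\,\mathbb Ee^{\langle\Omega_h,\hat Q\Omega_{h'}\rangle}.$$
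This converges with its derivatives by uniform integrability, and $\phi\bar d/L\to\kappa$. ∎

For lower bounds we use the variables $\xi_{ik}=\bar d^{-1/2}\,q^{(i)}\cdot x_1^{(k)}$, which are orthonormal in $L^2$.

**Lemma B.1 (Dual bound).** *Let $\kappa_L=(\phi\bar d-H)/L$, so that $\kappa_L\to\kappa$. For all weights and all $B\in\mathbb R^{I\times I}$,*
$$\frac I\lambda\mathcal L\ge2\operatorname{tr}(BR)-\operatorname{tr}(BRB^\top)-2\sum_{i,k}(BR)_{ik}\,\mathbb E[\xi_{ik}f_{ik}]+\kappa_L\,\mathbb E\|f\|^2.\tag{5}$$

*Proof.* Let $P$ project onto the span of the $\theta_h$. The second term of (4) is at least $(\lambda/I)\kappa_L\mathbb E\|f\|^2$.

In the first term, use $\|a\|^2\ge2a\cdot t-\|t\|^2$ with $t_i=d^{-1/2}\sum_jB_{ij}\,g_j\cdot q^{(i)}$. Since $\mathbb E[PXp^h\mid q]=\mathbb E[x_1F_h\mid q]$, averaging over $G$ gives
$$\mathbb E\|t\|^2=\frac\lambda I\operatorname{tr}(BRB^\top),\qquad\mathbb E[t\cdot G^\top q]=\frac\lambda I\operatorname{tr}(BR),$$
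$$\mathbb E\big[t\cdot\sqrt{\bar d}\,U_hG^\top PXp^h\big]=\frac\lambda I\sum_{i,k}(BR)_{ik}(U_h)_{ik}\,\mathbb E[\xi_{ik}F_h].$$
Summing over $h$ proves (5). ∎

## C Unconstrained Weights: Proof of Theorem 3.1

### C.1 Lower Bounds on the Loss

Let $\pi_{ik}\in[0,1]$ be the squared norm of the projection of $\xi_{ik}$ onto $\operatorname{span}(F_1,\dots,F_H)$. Projecting conditionally on $q$ and then averaging can only increase this number.

Given $q$, the $\xi_{ik}$ are linear forms in $x_1$ with Gram matrix $\hat Q\otimes\mathrm{Id}$. Lemma A.3 therefore gives
$$\sum_{i,k}\pi_{ik}\le\mathbb E\|\hat Q\|_{\rm op}\,(H-1+o(1))=H-1+o(1).$$
Each $f_{ik}$ lies in the span of the $F_h$. Minimizing (5) over these entries yields
$$\frac I\lambda\mathcal L\ge2\operatorname{tr}(BR)-\operatorname{tr}(BRB^\top)-\frac1\kappa\sum_{i,k}(BR)_{ik}^2\,\pi_{ik}-o(1).\tag{6}$$

Take $B=\beta\,\mathrm{Id}$ and optimize over $\beta$. This shows that $\Gamma(H,R)$ is at most the sum of the $H-1$ largest numbers $R_{ik}^2$. Hence
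$$\Gamma(H,R)\le\min\{H-1,I^2\},\qquad\Gamma(H,\mathrm{Id})\le I.$$

Next take $B=\mathrm{Id}-M$, so that $BR=\kappa M$. The right side of (6) becomes
$$\kappa\operatorname{tr}M+\kappa\sum_{i,k}M_{ik}^2(1-\pi_{ik})-o(1)\ \ge\ \kappa\operatorname{tr}M+\kappa\Delta_H-o(1).$$

### C.2 Constructions

Take $n\le H-1$ pairs of matrices $(A_a,D_a)$. In Lemma 2.3, use the heads $(U,\Omega)=(A_a/\delta,\ \delta D_a)$ and one more head $(-\sum_aA_a/\delta,\ 0)$. The first term of (1) does not depend on $\delta$. As $\delta\to0$, the second term tends to
$$\kappa\sum_{a,a'}\langle A_a,A_{a'}\rangle\langle D_a,D_{a'}\rangle .$$

*Part 1.* Let $n=H-1\le I$. By the Schur–Horn theorem, there is a rank-$n$ projection on $\mathbb R^I$ with constant diagonal. An orthonormal basis of its range gives orthonormal diagonal matrices $D_1,\dots,D_n$ with $\sum_aD_aD_a^\top=(n/I)\,\mathrm{Id}$.

Take $A_a=(sI/n)D_a$. Then $c_{ijk}=(1-s)\mathbf 1\{i=j=k\}$. For every $R$, the limiting loss is
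$$\lambda\big[(1-s)^2+s^2/(\gamma n)\big].$$
Its minimum over $s$ is $\lambda/(1+\gamma n)$.

*Part 4.* For $R=\mathbf J$, the same computation works for any orthonormal matrices with $\sum_aD_aD_a^\top=(n/I)\,\mathrm{Id}$. Write $n=\min\{H-1,I^2\}=mI+r$ with $0\le r<I$. Take the matrix units on $m$ cyclic diagonals, avoiding the main diagonal unless $m=I$. Add $r$ diagonal matrices as in part 1.

*Parts 2 and 3.* Let $A$ have at most $H-1$ nonzero entries. The pairs $(A_{ij}E_{ij},E_{ij})$ give the limiting loss $(\lambda/I)\,\mathcal J(A)$, where
$$\mathcal J(A)=\operatorname{tr}\big[(\mathrm{Id}-A)R(\mathrm{Id}-A)^\top\big]+\kappa\|A\|^2=\kappa\operatorname{tr}M+\operatorname{tr}\big[(A-M)(R+\kappa\,\mathrm{Id})(A-M)^\top\big].$$
Keeping the $H-1$ entries of $M$ that are largest in absolute value proves part 3.

The choice $A=\mathrm{Id}/(1+\kappa)$ has $I$ effective heads. At this point $\partial\mathcal J/\partial A_{ij}=-2\kappa R_{ij}/(1+\kappa)$ for $i\ne j$. If $R\ne\mathrm{Id}$, one more entry therefore lowers the loss strictly. This proves part 2. ∎

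## D Symmetric Weights

### D.1 Reduction to a Finite-Dimensional Problem

A *configuration* consists of positive semidefinite $I\times I$ matrices $U_h,\Omega_h$ for $h\le H$, together with an $H\times H$ matrix $T$ such that
$$T_{hh'}\ge0,\qquad T\succeq\big(\langle\Omega_h,\Omega_{h'}\rangle\big)_{h,h'}.$$
Its signal and variance are
$$\mathsf S=\sum_h\langle U_h,\Omega_h\rangle,\qquad\mathsf V=\sum_{h,h'}\langle U_h,U_{h'}\rangle e^{T_{hh'}}.$$

**Lemma D.1.** *Every sequence of symmetric models with bounded loss has a subsequence, and an associated configuration, for which*
$$\liminf\mathcal L\ge\lambda\Big[\Big(1-\frac{\mathsf S}I\Big)^2+\frac{\mathsf V}{\gamma I^2}\Big].\tag{7}$$
*The output matrices of the configuration are $R\circ\lim U_h$. If $\lim U_h\ne0$, then*
$$\|W_h-\bar d^{-1/2}\Omega_h\otimes\mathrm{Id}\|^2\to T_{hh}-\|\Omega_h\|^2.$$

In particular, a bound $\mathsf S^2\le\Gamma_0\mathsf V$ for these configurations implies $\Gamma_+\le\Gamma_0$.

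*Proof.* By (5) with $B=0$, the quantity
$$\mathbb E\|f\|^2=\sum_{h,h'}\langle U_h,U_{h'}\rangle\,\mathbb E[F_hF_{h'}]$$
is bounded. All its terms are nonnegative. Lemma A.2 and Jensen's inequality give
$$\|U_h\|^2\exp\big(\tfrac12\mathbb E\|\nu_h\|^2\big)=O(1).\tag{8}$$
Pass to a subsequence on which each $U_h$ converges, and each $\|W_h\|$ is bounded or tends to infinity.

*Diverging heads.* If $\|W_h\|\to\infty$, then
$$\mathbb Ee^{-\|\theta_h\|^2/2}=\det(\mathrm{Id}+W_h^2)^{-1/2}\le(1+\|W_h\|^2)^{-1/2}\to0.$$
So $\|\theta_h\|\to\infty$ in probability, and $\mathbb E\|\nu_h\|^2\to\infty$ by Lemma A.2.

Since $\mathbb E[\xi_{ik}F_h]=\mathbb E[\xi_{ik}\,\nu_h\cdot x_1]$, Bessel's inequality gives $\sum_{i,k}\mathbb E[\xi_{ik}F_h]^2\le\mathbb E\|\nu_h\|^2$. By (8), both $U_h$ and the contribution of this head to the linear term of (5) tend to zero. We discard its nonnegative variance terms, and set $\Omega_h$ and its row and column of $T$ to zero.

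*Bounded heads.* Here $\mathbb E\|\theta_h\|^4\le3\|W_h\|^4$ is bounded. Lemmas A.1 and A.2 then give $\mathbb E\|\nu_h-\theta_h\|^2\to0$. Hence
$$\mathbb E[\xi_{ik}F_h]=(\Omega_h^L)_{ik}+o(1),$$
where $\Omega_h^L$ is $\bar d^{-1/2}$ times the matrix of traces of the blocks of $W_h$. This matrix is positive semidefinite. Moreover, $\bar d^{-1/2}\Omega_h^L\otimes\mathrm{Id}$ is the orthogonal projection of $W_h$ onto the matrices of that form.

Along a further subsequence, $\Omega_h^L\to\Omega_h$ and $\langle W_h,W_{h'}\rangle\to T_{hh'}\ge0$. The projection property gives the second condition on $T$ and the last claim of the lemma.

The variables $s=\theta_h\cdot\theta_{h'}$ are uniformly integrable, with means tending to $T_{hh'}$. Apply Lemma A.1 on the event $\|\theta_h\|,\|\theta_{h'}\|\le r$, use $e^s\ge e^{T_{hh'}}(1+s-T_{hh'})$, and let $r\to\infty$. This gives $\liminf\mathbb E[F_hF_{h'}]\ge e^{T_{hh'}}$.

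*Conclusion.* The matrices $R\circ\lim U_h$ are positive semidefinite by the Schur product theorem. Passing from $\lim U_h$ to these matrices cannot increase $\mathsf V$, because $(e^{T_{hh'}})\succeq0$ and $|R_{ik}|\le1$. Thus (5) with $B=\beta\,\mathrm{Id}$ gives
$$\liminf\frac I\lambda\mathcal L\ge2\beta(I-\mathsf S)-\beta^2I+\kappa\mathsf V.$$
Choose $\beta=1-\mathsf S/I$. ∎

### D.2 Moment Inequalities

The ratio $\mathsf S^2/\mathsf V$ is unchanged by scaling all the $U_h$. From now on we normalize so that the numbers $\mu_h=\operatorname{tr}U_h$ sum to one, and we write $w=\mathsf S$. Put
$$\mathsf V_k=\sum_{h,h'}\langle U_h,U_{h'}\rangle T_{hh'}^k,\qquad m_k=\mathbb Ev_1^{2k}=\frac{(2k-1)!!}{I(I+2)\cdots(I+2k-2)},$$
where $v$ is uniform on the unit sphere.

**Lemma D.2.** *For every $k\ge0$, we have $\mathsf V_k\ge m_{k+1}w^{2k}$. If $H\ge I$, then also*
$$\mathsf V_1\ge\Big(\frac1{I^2}+\frac{(1-1/I)^2}{H-1}\Big)w^2.$$

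*Proof.* By the Schur product theorem, $\mathsf V_k\ge\|\mathcal T_k\|^2$, where $\mathcal T_k=\sum_hU_h\otimes\Omega_h^{\otimes k}$. The tensor $\mathcal Z=\mathbb E(vv^\top)^{\otimes(k+1)}$ has squared norm $m_{k+1}$.

For each $h$, work in an eigenbasis of $\Omega_h$, with eigenvalues $\omega_{hj}\ge0$. The off-diagonal entries of $U_h$ drop out by sign symmetry, so
$$\langle\mathcal Z,\mathcal T_k\rangle=\sum_{h,j}(U_h)_{jj}\,\mathbb E\big[v_j^2(v^\top\Omega_hv)^k\big]\ge m_{k+1}\sum_{h,j}(U_h)_{jj}\,\omega_{hj}^k\ge m_{k+1}w^k .$$
The last step is Jensen's inequality. Cauchy–Schwarz gives the first claim.

For the second claim, view $\mathcal T_1$ as the operator $A\mapsto\sum_h\langle\Omega_h,A\rangle U_h$. It has rank at most $H$ and trace $w$, so its singular values satisfy $\sum_{j\le H}\sigma_j\ge w$. Testing on $\mathrm{Id}/\sqrt I$ gives
$$\sigma_1\ge\frac1I\sum_h\operatorname{tr}U_h\operatorname{tr}\Omega_h\ge \frac wI.$$
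Since $w/I\ge w/H$, the minimum of $\sum_j\sigma_j^2$ under these two constraints has $\sigma_1=w/I$ and all other $\sigma_j$ equal to $w(1-1/I)/(H-1)$. ∎

### D.3 The Interpolation Bound

Choose a nonempty list of nodes $s_1,\dots,s_N\ge0$ in which every positive node occurs twice and $0$ occurs at most once. Let $\chi(s)=\sum_{k<N}\chi_ks^k$ be the Hermite interpolant of $e^s$ at these nodes. The remainder is
$$r(s)=e^s-\chi(s)=D(s)\prod_j(s-s_j),\qquad D(s)=\exp[s_1,\dots,s_N,s].$$

We use the Hermite–Genocchi formula. It says that the divided difference $\exp[z_0,\dots,z_n]$ is $1/n!$ times the average of $e^{\sum_j t_jz_j}$ over the simplex of weights $t$. So $D(s)$ is a positive mixture of functions $e^{ts}$ with $0\le t\le1$, and $r\ge0$ on $[0,\infty)$.

For $t\ge0$, define $\rho(t)=\sqrt{r(t^2)}$ if $t^2\ge\max_js_j$, and $\rho(t)=0$ otherwise. This function is the product of:

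- the log-convex function $\sqrt{D(t^2)}$;
- a factor $(t^2-s)_+$ for each distinct positive node $s$;
- a factor $t$, if $0$ is a node.

All these factors are nonnegative, nondecreasing and convex. Hence $\rho$ is convex, with $\rho(0)=0$. Where $\rho>0$, it is strictly convex and $\rho(t)/t$ is strictly increasing.

**Lemma D.3.** *Every normalized configuration satisfies*
$$\mathsf V\ge\sum_{k<N}\chi_k\mathsf V_k+\frac{\rho(w)^2}H.\tag{9}$$
*Suppose that equality holds and $\rho(w)>0$. Then there are unit vectors $u_h$ with*
$$U_h=\frac{u_hu_h^\top}H,\qquad\Omega_h=w\,u_hu_h^\top,\qquad T_{hh'}=w^2(u_h\cdot u_{h'})^2,$$
*and every off-diagonal entry of $T$ is zero or a node.*

*Proof.* We have
$$\mathsf V-\sum_k\chi_k\mathsf V_k=\sum_{h,h'}\langle U_h,U_{h'}\rangle\, r(T_{hh'}).$$
All terms on the right are nonnegative, and we keep the diagonal ones.

Put $t_h=\sqrt{T_{hh}}$ and $w_h=\langle U_h,\Omega_h\rangle/\mu_h$, with $w_h=0$ if $\mu_h=0$. Then
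$$t_h\ge\|\Omega_h\|\ge\|\Omega_h\|_{\rm op}\ge w_h,\qquad \|U_h\|\,t_h\ge\mu_hw_h.$$
Since $\rho(t)/t$ is nondecreasing, it follows that $\|U_h\|\rho(t_h)\ge\mu_h\rho(w_h)$. Also $\sum_h\mu_hw_h=w$. Cauchy–Schwarz and Jensen's inequality now give
$$\sum_h\|U_h\|^2r(T_{hh})\ge\sum_h\mu_h^2\rho(w_h)^2\ge\frac1H\Big(\sum_h\mu_h\rho(w_h)\Big)^2\ge\frac{\rho(w)^2}H.$$

Suppose that equality holds and $\rho(w)>0$. The numbers $\mu_h\rho(w_h)$ are then equal and positive. Strict convexity gives $w_h=w$, and so $\mu_h=1/H$. Strict monotonicity of $\rho(t)/t$ gives $t_h=w$.

Thus $\|\Omega_h\|=\|\Omega_h\|_{\rm op}=w_h$. This forces $\Omega_h$ to have rank one and $U_h$ to have the same range. The matrix $T-(\langle\Omega_h,\Omega_{h'}\rangle)$ is positive semidefinite with zero diagonal, so it vanishes. Finally, the discarded off-diagonal terms must vanish, which is the last claim. ∎

### D.4 Proof of Theorem 4.2

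*Properties of $\Lambda$.* The ratio defining $\Lambda(n)$ is at most $\min\{b,nbe^{-b}\}$, and hence at most $\max\{1,\log n\}$. The choice $b=\log n-\log\log n$ shows that $\Lambda(n)\sim\log n$. The maximizer solves $(b-1)e^b=n-1$, so it is at most $1+\log n$.

*Part 2.* Use the single node $0$. Then $\chi=1$ and $\rho(t)^2=e^{t^2}-1$. Lemmas D.2 and D.3 give
$$\mathsf V\ge\frac1I+\frac{e^{w^2}-1}H.$$
Therefore $w^2/\mathsf V\le I\Lambda(H/I)$, and Lemma D.1 applies.

*Part 1.* In (1), take the $I$ heads $U_h=sE_{hh}$, $\Omega_h=E_{hh}$, with $s=1/(1+\kappa e)$. They give $I/e$ effective heads for every $R$. By part 2 this is optimal when $H=I$.

If $R=\mathrm{Id}$, the output matrices in Lemma D.1 are diagonal. Put
$$a_i=\sum_h(U_h)_{ii},\qquad\mathsf S_i=\sum_h(U_h)_{ii}(\Omega_h)_{ii}.$$
Jensen's inequality and the condition on $T$ give
$$\mathsf V\ge\sum_{i:\,a_i>0}a_i^2e^{\mathsf S_i^2/a_i^2}\ge e\sum_i\mathsf S_i^2\ge\frac eI\,\mathsf S^2.$$
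So $\Gamma_+(H,\mathrm{Id})\le I/e$ for every $H$.

Now suppose that $R_{ij}\ne0$ for some $i\ne j$. Add the positive semidefinite head
$$U=\delta(E_{ii}+E_{jj}+E_{ij}+E_{ji}),\qquad\Omega=E_{ii}+E_{jj}+\operatorname{sign}(R_{ij})(E_{ij}+E_{ji}).$$
The derivative of (1) at $\delta=0$ is
$$-4(1-s)(1+|R_{ij}|)+4\kappa es=-4(1-s)|R_{ij}|<0.$$

*Part 3.* The union of $n$ independent uniformly random orthonormal bases is a tight frame. Its expected energy is
$$\mathbb E\,\mathcal E(b)=\frac{e^b}{nI}+\Big(1-\frac1n\Big)\mathbb E\big[v_1^2e^{bv_1^2}\big].\tag{10}$$
Since $m_{k+1}\le(2k+1)!!/I^{k+1}$, we have $\mathbb E[v_1^2e^{bv_1^2}]\le I^{-1}(1-2b/I)^{-3/2}$ for $b<I/2$. Some realization has at most the expected energy, so
$$\Gamma_+(nI,\mathbf J)\ge\Big(1-\frac{2b}I\Big)^{3/2}\frac{Inb}{e^b+n-1}.$$

Taking $b$ to be the maximizer in $\Lambda(n)$ proves the asymptotic formula. Taking $b=\min\{1+\log n,\ I/4\}$ gives the lower bound on the order. The upper bound follows from part 2 and $\Gamma_+\le\Gamma\le I^2$.

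*Part 4.* Lemma D.2 gives
$$\mathsf V=\sum_k\frac{\mathsf V_k}{k!}\ge\mathbb E\big[v_1^2e^{w^2v_1^2}\big].$$
Letting $n\to\infty$ in (10) gives the matching construction.

For the asymptotics, put $b=sI$. Each $I^km_k$ is nondecreasing in $I$ and tends to $(2k-1)!!$. Hence
$$\frac{s}{I\,\mathbb E[v_1^2e^{sIv_1^2}]}\ \searrow\ s\,(1-2s)_+^{3/2}.$$
The convergence is uniform by Dini's theorem on $[0,\infty]$. The limit has maximum $c_\star$, attained at $s=1/5$. ∎

### D.5 Proof of Theorem 5.1

In each of the three frames, every line has the same number $n_j$ of other lines at squared cosine $\alpha_j$. The counts for the two lattices are standard (Conway and Sloane, 1999).

| Frame | $\alpha_j$ | $n_j$ | Number of nodes $N$ |
|---|---|---|---|
| ETF | $\alpha$ | $H-1$ | 2 |
| $E_8$ | $0,\ 1/4$ | $63,\ 56$ | 3 |
| Leech | $0,\ 1/16,\ 1/4$ | $46575,\ 47104,\ 4600$ | 5 |

The energy and its derivatives at zero are
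$$\mathcal E(b)=\frac1H\Big(e^b+\sum_jn_j\alpha_je^{\alpha_jb}\Big),\qquad e_k:=\mathcal E^{(k)}(0)=\frac1H\Big(1+\sum_jn_j\alpha_j^{k+1}\Big).$$
In the first row we use these formulas whether or not an ETF exists. In all three cases $e_0=1/I$, which says that the frames are tight. The frame models therefore attain the stated values $b^\star/\mathcal E(b^\star)$.

For the converse, we interpolate at the nodes $b^\star\alpha_j$, doubled when positive.

**Step 1: The moments.** We claim that $\mathsf V_k\ge e_kw^{2k}$ for all $k<N$. For the ETF,
$$e_0=m_1,\qquad e_1=\frac1{I^2}+\frac{(1-1/I)^2}{H-1}.$$
For $E_8$, the values of $He_k$ are $15,\ \frac92,\ \frac{15}8$. For the Leech frame they are $4095,\ \frac{945}2,\ \frac{675}8,\ \frac{315}{16},\ \frac{2835}{512}$. In both cases these equal $Hm_{k+1}$. The claim follows from Lemma D.2.

**Step 2: The coefficients $\chi_k$ are nonnegative.** Suppose that all nodes lie in $[0,s]$, and put $n=N-k$. By Rolle's theorem, $\chi^{(k)}$ interpolates the exponential at $n$ points $\zeta_1,\dots,\zeta_n\in[0,s]$, counted with multiplicity. Hence
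$$k!\,\chi_k=1-(-1)^n\zeta_1\cdots\zeta_n\exp[\zeta_1,\dots,\zeta_n,0].$$
This is positive for odd $n$. For even $n$ it is smallest when every $\zeta_i=s$, and then it equals
$$e^s\sum_{j<n}\frac{(-s)^j}{j!}.$$
So $\chi_k\ge0$ if $n=2$ and we can take $s=1$. The same holds if $n=4$ and we can take $s=3/2$, where the sum equals $1/16$.

The minimizer $b^\star$ satisfies $b^\star\mathcal E'(b^\star)=\mathcal E(b^\star)$. For the ETF and for $E_8$ there is a single positive $\alpha_j$, and $\mathcal E'>\alpha_j\mathcal E$. Thus $b^\star\alpha_j<1$, which settles these two cases.

For the Leech frame, the increasing function $H(b\mathcal E'-\mathcal E)$ takes the value
$$5e^6+575e^{3/2}-1840e^{3/8}>0$$
at $b=6$. So $b^\star<6$, and the positive nodes satisfy $z_1<3/8$ and $z_2<3/2$. Only $\chi_3$ remains.

Put $z=2z_1+z_2$. Newton's interpolation formula gives
$$\chi_3=\exp[0,z_1,z_1,z_2]-z\exp[0,z_1,z_1,z_2,z_2].$$
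By the Hermite–Genocchi formula and convexity,
$$\exp[0,z_1,z_1,z_2]\ge\frac{e^{z/4}}6\ge\frac{ez}{24},\qquad\exp[0,z_1,z_1,z_2,z_2]\le\frac{1+2e^{3/8}+2e^{3/2}}{5\cdot24}<\frac{2.6}{24}.$$
Therefore $\chi_3>0$.

**Step 3: The tangent line.** Steps 1 and 2 and Lemma D.3 give $\mathsf V\ge\Psi(w^2)$, where
$$\Psi(b)=\sum_{k<N}\chi_ke_kb^k+\frac{\rho(\sqrt b)^2}H.$$
All nodes are smaller than $b^\star$. So for $b$ near $b^\star$,
$$\Psi(b)=\mathcal E(b)-\frac1H\sum_jn_j\alpha_j\,r(\alpha_jb).$$
The remainder $r$ has a double zero at every positive node. Hence $\Psi$ and $\mathcal E$ agree to first order at $b^\star$.

The function $w\mapsto\sqrt{\Psi(w^2)}$ is the Euclidean norm of a vector of nonnegative convex functions. It is therefore convex on $[0,\infty)$, and it is strictly convex near $w^\star$ because $\rho$ is. Its tangent at $w^\star$ is also the tangent of $\sqrt{\mathcal E(w^2)}$. This line passes through the origin, since $b^\star$ minimizes $\mathcal E(b)/b$. Consequently
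$$\mathsf V\ge\Psi(w^2)\ge\frac{\mathcal E(b^\star)}{b^\star}\,w^2,$$
and the second inequality is strict unless $w=w^\star$. Lemma D.1 now gives $\Gamma_+\le b^\star/\mathcal E(b^\star)$.

**Step 4: Equality.** Suppose that the loss of a sequence of symmetric models tends to $\lambda/(1+\gamma b^\star/\mathcal E(b^\star))$. By (7) and Step 3, its limiting configuration, before normalization, has $\mathsf S=I\mu^\star w^\star$ and attains equality throughout Step 3.

Lemma D.3 then supplies the unit vectors $u_h$. Lemma D.1 gives convergence of the weights to those of the frame model $(\mu^\star,w^\star)$. For $h\ne h'$, each $(u_h\cdot u_{h'})^2$ is zero or one of the $\alpha_j$.

In the first case $\chi_1=e^{\alpha b^\star}>0$, so $\mathsf V_1=e_1w^2$. This says that
$$\sum_{h\ne h'}(u_h\cdot u_{h'})^4=H(H-1)\alpha^2.$$
Every squared cosine therefore equals $\alpha$, and the $u_h$ form an ETF. In particular, equality in part 1 implies that an ETF exists.

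In the other two cases, the vectors $\pm u_h$ are 240 unit vectors in $\mathbb R^8$, or 196560 unit vectors in $\mathbb R^{24}$, with pairwise inner products at most $1/2$. Bannai and Sloane (1981) proved that any such set is an orthogonal image of the normalized minimal vectors of $E_8$ or of the Leech lattice, respectively. ∎

## E Gradient Flow

In this appendix all parameters are trained, including those that determine $W_Y^{(h)}$. The symmetry $(G,\varepsilon)\mapsto(-G,-\varepsilon)$ shows that the loss is unchanged when all $W_Y^{(h)}$ and $U_X^{(h)}$ change sign together. Its derivatives in these blocks therefore vanish when all these blocks are zero.

*Proof of Proposition 4.1.* Consider weights with $W_Y^{(h)}=U_X^{(h)}=0$, diagonal $U_h$ and block-diagonal $W_h$. Changing the sign of block $i$ of every covariate and of the query, together with label $i$, preserves the law of the data. So the derivatives of the loss in all off-diagonal blocks vanish at such weights.

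On these weights, the error in coordinate $i$ involves no $g_j$ with $j\ne i$. Hence neither the loss nor its remaining derivatives depend on $R$.

For $R=\mathrm{Id}$, the trajectory stays among these weights, because gradient flow preserves decomposability (CSWY, §3.1). It therefore solves the gradient flow equation for every $R$. The solution is unique because the loss is smooth. ∎

*Proof of Theorem 5.2.* Each listed frame has a group of orthogonal symmetries that is transitive on its lines. Moreover, the stabilizer of $u_h$ fixes only the multiples of $u_h$. These stabilizers are the symmetric group on $I$ letters, the dihedral group of order 10, the Weyl group of $E_7$, and $\mathrm{Co}_2$ (Conway and Sloane, 1999).

For $R=\mathbf J$, the law of the data is invariant under $x\mapsto(A\otimes A')x$ and $y\mapsto Ay$, for all orthogonal $A$ and $A'$. Let $A$ be a symmetry of the frame. A frame model is fixed by the induced map on weights, combined with the induced permutation of the heads. The gradient at that model is then fixed as well.

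It follows that $\nabla_{W_h}\mathcal L=Z_h\otimes\mathrm{Id}$, where $Z_h$ commutes with the stabilizer of $u_h$. Hence $Z_hu_h=Z_h^\top u_h=zu_h$ for a scalar $z$, which does not depend on $h$ by transitivity. The same argument applies to $\nabla_{U_h}\mathcal L$. By the chain rule, the gradient in the original parameters is tangent to the plane (3) with coordinates $(a,a')$. The flow is thus the gradient flow of the loss restricted to this plane.

Choose $c$ with $\ell(\mu_0,w_0)<c<\lambda$. By (2), the set
$$\mathcal K=\{(\mu,w)\in(0,\infty)^2:\ \ell(\mu,w)\le c\}$$
is compact. By Lemma 2.3, the restricted loss converges to $\ell$ in $C^1$ on $\mathcal K$. The loss is nonincreasing along the flow, so for large $L$ the trajectory stays in the interior of $\mathcal K$.

Its limit points as $t\to\infty$ are critical points of the restricted loss. Since $(\mu^\star,w^\star)$ is the only critical point of $\ell$ in $\mathcal K$, all these limit points are within $o(1)$ of it as $L\to\infty$. ∎
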